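\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{\LARGE \bf Online Stochastic Convex Optimization: \\ Minimax Regret with Stored Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Non-stationary stochastic optimization is usually analysed for a decision maker who receives one noisy gradient per step. For smooth, strongly convex risks whose values vary by a total of $V$ over $T$ steps, the optimal dynamic regret is then of order $\sqrt{TV}$. In data-driven problems, however, the decision maker receives samples and can keep them. We determine the minimax regret in that case. For convex Lipschitz losses in dimension $d$, with $m$ samples per step and $1\le V\le T$, it is
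\[
V+\min\Big\{\sqrt{TV/m},\ \big(dTV^2/m^2\big)^{1/3}\Big\},
\]
up to logarithmic factors and the dependence on the condition number. With one sample per step, the rate $\sqrt{TV}$ can therefore be beaten when $d$ is small compared with $\sqrt{T/V}$, and only then. Our policy runs in polynomial time and does not know $V$. It requires neither differentiability of the loss in the decision nor continuity in the data. The lower bound already holds for median regression with a bounded Wasserstein drift at every step, so the same formula is the minimax rate under Wasserstein drift. The main tool is a gradient approximation in which a feedback loop removes the bias of old samples, while injected noise allows these samples to be reused.
\end{abstract}

\section{Introduction}
Consider the sequence of stochastic programs
\begin{align}\label{eq:problem}
\min_{x\in\X\subseteq\R^d} F_t(x),\qquad F_t(x):=\E^{w\sim\mathbb{P}_t}\{f(x,w)\},\qquad t=1,\dots,T.
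\end{align}
The convex loss $f$ is known. The distribution $\mathbb{P}_t$ changes over time and is seen only through $m$ samples per step. Shames and Farokhi~\cite{shames} measure its drift in the Wasserstein distance and approximate the gradient of the risk $F_t$ by averaging over a window of stored samples. Their error bound is smallest for a window of a single step, although they remark that longer windows may do better in practice. How much are the old samples worth, and how should they be used?

The analysis in~\cite{shames} assumes that $\nabla_x f$ is Lipschitz in $w$, so that the \emph{gradients} of the risks move slowly. This assumption fails for the newsvendor problem, quantile regression, support vector machines, and two-stage linear programs. In such problems, a small Wasserstein drift directly controls only the \emph{values} of the risks. The natural budget is then the variation $V\ge\sum_t\sup_x|F_{t+1}(x)-F_t(x)|$ of Besbes, Gur, and Zeevi~\cite{besbes}. They showed that, for smooth and strongly convex risks, the minimax dynamic regret with one noisy gradient per step is of order $\sqrt{TV}$. As far as we know, no better rate in terms of $V$ has been available when the samples themselves are observed.

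We show that, with stored samples, the minimax regret is
\begin{align}\label{eq:rate}
\mathcal{R}(T,V):=V+\min\bigg\{\sqrt{\frac{TV}{m}},\ \Big(\frac{d\,TV^2}{m^2}\Big)^{1/3}\bigg\}
\end{align}
for all $d$, $m$, and $1\le V\le T$, up to logarithmic factors and the dependence on the condition number (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For fixed $d$ and $m$, the regret falls from $\sqrt{TV}$ to $T^{1/3}V^{2/3}$. The improvement shrinks by the factor $d^{1/3}$ as the dimension grows, and it is gone at $d\approx\sqrt{mT/V}$. This contrasts with the stationary problem, where the optimal rate is dimension-free and one gradient per sample attains it. The improvement rests on the convexity of the individual losses and the smoothness of their mean, and it disappears if either is dropped (Theorem~\ref{thm:necessary}).

No fixed weighting of past gradients at the current point is accurate enough for this rate (Section~\ref{sec:example}). We evaluate each old sample at probe points whose distance from the current point grows with the age of the sample. To obtain the right dependence on $d$, the probes are steered by feedback towards places where the old and the current risks have nearly the same gradient (Theorem~\ref{thm:gradient}).

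\section{Related Work}
The closest works are~\cite{shames}, whose observation model we adopt, and~\cite{besbes}, whose budget we adopt. The results of~\cite{besbes} were extended to other norms in~\cite{chen2019}, again with one noisy gradient or function value per step. The lower bounds in~\cite{besbes,chen2019} do not cover policies that revisit samples, so they do not conflict with~\eqref{eq:rate}. Full-information bounds from adversarial online optimization~\cite{jadbabaie} involve the variation of the realized losses, which sampling noise makes linear in $T$.

Rates with the exponents $1/3$ and $2/3$ are known when the budget measures something else. Examples are the drift of the minimizers or gradients~\cite{cutler,huang}, the path length of a comparator~\cite{baby,wang2026}, and the total variation distance between newsvendor demand distributions~\cite{chen2025}. In particular, \cite{cutler} gives a dimension-free rate when the gradients drift slowly, as they do in~\cite{shames}. For exp-concave losses and a path-length budget, \cite{li2026} obtains a minimum of two terms with the same shape as in~\eqref{eq:rate}. These results do not imply ours. A variation of $V$ allows the minimizers to travel a distance of order $\sqrt{TV}$, and substituting this into a path-length bound gives only $T^{2/3}V^{1/3}$.

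For Wasserstein drift, Keehan, Anderson, and Wiesemann~\cite{keehan} optimize the weights of an empirical distribution for use in distributionally-robust optimization. Weighted risk minimization under drift is analysed in~\cite{brock}, and data-driven windows in~\cite{huang}. These methods give each observation a single scalar weight. Wasserstein budgets also appear in online resource allocation~\cite{jiang}.

Our construction borrows several ideas. Telescoping sums with a separate sample size for each term come from multilevel Monte Carlo~\cite{giles,asi}, and gradient differences are the control variates of~\cite{johnson}. Gaussian smoothing is used for nonsmooth losses in~\cite{duchi} and for uniformly close functions in~\cite{jin}. Our energy estimate is a dissipation inequality in the spirit of~\cite{willems}, applied along the heat semigroup as in stochastic proofs of Gaussian inequalities~\cite{lehec}. The principle that differentially private procedures can reuse data is due to~\cite{dwork,bassily}. We also use confidence boosting~\cite{nemirovski}, Lepskii's selection rule~\cite{lepskii}, and Assouad's method~\cite{tsybakov}. The cascade of feedback loops that combines these tools appears to be new. We prove the versions that we need.

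\section{Wasserstein Distance and Variation}
All vector norms are Euclidean unless indicated otherwise. For distributions on $\Xi\subseteq\R^{n_w}$ with finite first moments, let $\mathfrak{W}(\mathbb{P},\mathbb{Q})$ be the infimum of $\E\|w-w'\|$ over all couplings with $w\sim\mathbb{P}$ and $w'\sim\mathbb{Q}$. Let $\D\subseteq\R^d$ be the set on which $f(\cdot,w)$ is defined, and put
\[
v_t:=\sup_{x\in\D}|F_{t+1}(x)-F_t(x)|.
\]
We say that the \emph{variation} is at most $V$ if $\sum_{t<T}v_t\le V$. If $f(x,\cdot)$ is $L_w$-Lipschitz for every $x$, taking expectations under a coupling gives
\begin{align}\label{eq:wass}
v_t\le L_w\,\mathfrak{W}(\mathbb{P}_{t+1},\mathbb{P}_t).
\end{align}
Our upper bound assumes only a bound on the variation, and for it $\Xi$ can be any measurable space. Our lower bound uses sequences that obey a Wasserstein bound at every step. By~\eqref{eq:wass}, both apply to either model.

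Below, $c$ and $C$ are positive absolute constants that may change between occurrences. For a random vector $u$, we write $\|u\|_{L^p}:=(\E\|u\|^p)^{1/p}$.

\section{Online Stochastic Optimization}
Let $T\ge2$, and let $\mathbb{P}_1,\dots,\mathbb{P}_T$ be fixed but unknown. At time $t$, a policy chooses $x_t\in\X$ using the earlier samples and its own randomness. It then receives a batch of $m$ samples from $\mathbb{P}_t$. All samples are independent. With $x_t^*$ denoting the solution of~\eqref{eq:problem}, the dynamic regret is
\[
\Reg_T:=\sum_{t=1}^T\E\{F_t(x_t)-F_t(x_t^*)\}.
\]

\begin{assumption}\label{assum:main}
The set $\X$ is nonempty, closed, and convex. The set $\D$ is open and convex and contains every point at distance at most $1$ from $\X$. Moreover:
\begin{itemize}
\item[(a)] $f(\cdot,w)$ is convex and $1$-Lipschitz on $\D$ for every $w$, with a jointly measurable subgradient $g(x,w)$, and $f(x,\cdot)$ is $\mathbb{P}_t$-integrable for all $x$ and $t$;
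\item[(b)] every $F_t$ has a $1$-Lipschitz gradient on $\D$;
\item[(c)] every $F_t$ is $\sigma$-strongly convex on $\X$, where $\sigma\in(0,1]$.
\end{itemize}
\end{assumption}

The unit constants are a normalization. Other values reduce to these by rescaling $x$ and $f$, after which $1/\sigma$ plays the role of a condition number. The margin around $\X$ corresponds to the assumption in~\cite{besbes} that the minimizers stay away from the boundary of the domain. Conditions (b) and (c) concern only the risks, and $g$ may be discontinuous in both arguments. Convexity nevertheless makes $g$ Lipschitz on average in each fixed direction.

\begin{lemma}\label{lem:weak}
Let the distribution of $w$ and its risk $F$ satisfy Assumption~\ref{assum:main}~(a)--(b). Then $\E\,g(\cdot,w)=\nabla F$ on $\D$. For all $x\in\X$, $\|h\|\le1$, and $u\in\R^d$,
\[
\E\,|\langle u,\,g(x+h,w)-g(x,w)\rangle|\le2\|h\|\|u\|.
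\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

We first study how to approximate one gradient. Let $\mathbb{Q}_0,\dots,\mathbb{Q}_K$ be distributions whose risks $H_0,\dots,H_K$ satisfy Assumption~\ref{assum:main}~(a)--(b). We call independent samples $w_i\sim\mathbb{Q}_i$, $1\le i\le K$, a \emph{list of length $K$ with drift $\varrho$} if
\begin{align}\label{eq:list}
\sup_{\D}|H_i-H_0|\le i\varrho,\qquad 1\le i\le K.
\end{align}
Thus $i$ is the age of a sample. Fix $x\in\X$. The target is $g_\star:=\nabla H_0(x)$, and $\epsilon\in(0,1]$ is the desired accuracy. A window average has the following guarantee.

\begin{lemma}\label{lem:window}
Let $\eta$ be the average of $g(x,w_i)$ over $1\le i\le\lceil\epsilon^{-2}\rceil$. Then $\|\eta-g_\star\|_{L^2}\le2\epsilon$ provided that
\begin{align}\label{eq:condW}
K\ge2\epsilon^{-2},\qquad\varrho\le\epsilon^4/8.
\end{align}
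\end{lemma}
\begin{proof}
See Appendix~\ref{app:window}.
\end{proof}

We now construct an approximation that tolerates a drift of about $\epsilon^3/\sqrt d$. Let $\ell:=\lfloor\log_2\sqrt d\rfloor$, and let $J$ be the least positive integer for which
\begin{align}\label{eq:kappa}
\kappa:=40(J+1)2^{-J}\le\frac{\epsilon}{20(\ell+1)}.
\end{align}
Set
\[
r:=2^{-J},\qquad r_j:=2^jr,\qquad q:=\lceil40J/\epsilon\rceil,\qquad N:=d\,4^J,\qquad S_k:=\{i:q2^k<i\le q2^{k+1}\}.
\]
The windows $S_k$ are disjoint, and $|S_k|=q2^k$. To keep the probes inside $\D$, put $\Pi h:=h/\max\{1,\|h\|\}$ and
\[
\tilde g(h,w):=\begin{cases}g(x+h,w),&\|h\|\le1,\\[2pt] \dfrac1{\|h\|}\Big(I-\dfrac{hh^\top}{\|h\|^2}\Big)g(x+\Pi h,w),&\|h\|>1.\end{cases}
\]
Then $\|\tilde g\|\le1$. By the chain rule, $\E^{\mathbb{Q}_i}\tilde g(h,w)$ is the gradient of $h\mapsto H_i(x+\Pi h)$ whenever $\|h\|\ne1$. Using Lemma~\ref{lem:weak} for $\|h\|\le1$ and boundedness for $\|h\|>1$, we have
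\begin{align}\label{eq:weak}
\E^{\mathbb{Q}_i}|\langle u,\,\tilde g(h,w)-g(x,w)\rangle|\le2\|h\|\|u\|\qquad\text{for all }h,u\in\R^d\text{ and }0\le i\le K.
\end{align}
Define
\[
\Delta_j(y,w):=\tilde g(r_jy,w)-\tilde g(r_{j+1}y,w)\quad(0\le j<J),\qquad\Delta_J(y,w):=\tilde g(y,w).
\]
Since $r_J=1$, these vectors sum to $\tilde g(ry,w)$. Each has norm at most $2$. For $l=0,\dots,\ell$, let
\begin{align}\label{eq:field}
G_l(y):=\sum_{j=0}^J\frac1{|S_{l+j}|}\sum_{i\in S_{l+j}}\Delta_j(y,w_i).
\end{align}
Older samples are thus evaluated farther from $x$, and increasing $l$ by one doubles every window.

The approximation is computed in stages $l=0,\dots,\ell$. The gains are $\gamma_0:=0$ and $\gamma_l:=2^l/(\epsilon\sqrt d)$ for $1\le l\le\ell+1$, so that
\begin{align}\label{eq:gain}
\gamma_l\le1/\epsilon\quad(l\le\ell),\qquad\gamma_{\ell+1}>1/\epsilon.
\end{align}
Let $\zeta_{l,n}$, $\xi_{l,n}$, and $\xi$ be independent $\mathcal{N}(0,I/d)$ vectors, independent of the samples, and let $\eta_{-1}:=0$. Stage $l$ starts at $z_{l,0}:=0$ and performs, for $n=0,\dots,N-1$,
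\begin{align}
y_{l,n}&:=z_{l,n}+\sqrt{2-n/N}\;\zeta_{l,n},\label{eq:probe}\\
z_{l,n+1}&:=z_{l,n}+\frac{\gamma_l}{N}\big(\eta_{l-1}-G_l(y_{l,n})\big)+\frac{\xi_{l,n}}{\sqrt N}.\label{eq:loop}
\end{align}
It returns $\eta_l:=N^{-1}\sum_{n<N}G_l(y_{l,n})$. The final output is
\begin{align}\label{eq:output}
\eta:=\eta_\ell+\xi/\gamma_{\ell+1}.
\end{align}

The reasoning behind the construction is as follows. At stage $0$, the windows are short enough for the bias to be small, but too short to average out the sampling noise. Each later stage doubles the windows, which could double the bias. The loop~\eqref{eq:loop} prevents this by moving the probe until the new approximation agrees with the previous one. It can do so because the bias is the gradient of a uniformly small function.

\begin{lemma}\label{lem:potential}
Let $\delta:=3(J+1)q\varrho/r$. For each $l\le\ell$, there is a deterministic Lipschitz function $B_l:\R^d\to\R$ with $\sup|B_l|\le2^l\delta$ such that, for every fixed $y$ outside finitely many spheres,
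\begin{align}\label{eq:bias}
\nabla B_l(y)=\E\,G_l(y)-\E^{\mathbb{Q}_0}\tilde g(ry,w).
\end{align}
\end{lemma}
\begin{proof}
Let $D_i(h):=(H_i-H_0)(x+\Pi h)$ and
\[
B_l(y):=\sum_{j=0}^J\frac1{|S_{l+j}|}\sum_{i\in S_{l+j}}\bigg(\frac{D_i(r_jy)}{r_j}-\mathbf{1}_{j<J}\frac{D_i(r_{j+1}y)}{r_{j+1}}\bigg).
\]
Away from the spheres $\|y\|=1/r_j$, $0\le j\le J$, the bracket has gradient $(\E^{\mathbb{Q}_i}-\E^{\mathbb{Q}_0})\Delta_j(y,w)$. The terms with $\mathbb{Q}_0$ telescope, which gives~\eqref{eq:bias}. By~\eqref{eq:list}, the absolute value of the bracket is at most $q2^{l+j+1}\varrho\cdot3/(2r_j)=3q2^l\varrho/r$.
\end{proof}

On the exceptional spheres, we take~\eqref{eq:bias} as the definition of $\nabla B_l$. Both $\|G_l\|$ and $\|\nabla B_l\|$ are at most $2(J+1)$ everywhere.

The probes depend on the samples, so~\eqref{eq:bias} cannot be applied to them directly. For $l\le\ell$, let the \emph{transcript} $\Tr_l$ consist of all $\zeta_{l',n}$ and $z_{l',n}$ with $l'\le l$, and let $\Tr_{\ell+1}:=(\Tr_\ell,\eta)$. The transcript determines the probes, but it does not record the vectors $\xi_{l,n}$ or $\eta_l$. The next lemma shows that the sampling error is nearly uncorrelated with every function of the transcript, even when its norm is large.

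\begin{lemma}\label{lem:reuse}
Let $0\le l\le\ell$, and let $u$ and $y$ be square-integrable $\R^d$-valued functions of $\Tr_{l+1}$. Then
\[
\big|\E\langle u,\,G_l(y)-g_\star-\nabla B_l(y)\rangle\big|\le\kappa\,(1+\|y\|_{L^2})\,\|u\|_{L^2}.
\]
\end{lemma}
\begin{proof}
Put $U:=(1+\|y\|_{L^2})\|u\|_{L^2}$. Fix $j\le J$ and $i\in S_{l+j}$, and let $w'\sim\mathbb{Q}_i$ be independent of everything else. Let $\mathcal{L}$ be the conditional density of $\Tr_{l+1}$ for the list with $w_i$ replaced by $w'$, divided by its conditional density for the actual list. Both densities are evaluated at the actual transcript.

We first show that $\mathcal{L}$ is close to one. For a fixed transcript, the replacement changes each $G_{l'}(y_{l',n})$, and hence each $\eta_{l'}$, by at most $4/|S_{l+j}|$. Given the list and the preceding transcript, including $\zeta_{l',n}$, the vector $z_{l',n+1}$ is Gaussian with covariance $I/(Nd)$. The replacement shifts its mean by at most $8\gamma_{l'}/(N|S_{l+j}|)$. Similarly, $\gamma_{\ell+1}\eta$ has conditional covariance $I/d$, and its mean shifts by at most $4\gamma_{\ell+1}/|S_{l+j}|$. The laws of the $\zeta_{l',n}$ do not change. Hence, conditionally on the list and on $w'$,
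\[
\log\mathcal{L}=\sum_\nu\langle a_\nu,Z_\nu\rangle-\frac12\sum_\nu\|a_\nu\|^2,
\]
where the $Z_\nu$ are the injected noise vectors, rescaled to be standard Gaussian, and the $a_\nu$ are predictable. Since $\epsilon q\ge40J$,
\[
\sum_\nu\|a_\nu\|^2\le\sum_{l'=1}^{l+1}\Big(\frac{8\gamma_{l'}\sqrt d}{q2^{l+j}}\Big)^2\le\frac43\Big(\frac{16\cdot2^{-j}}{\epsilon q}\Big)^2\le\mu^2,\qquad\mu:=\frac{2^{-j}}{2J}.
\]
The exponential martingale gives $\E\,\mathcal{L}^s\le\exp((s^2+|s|)\mu^2/2)$ for every real $s$. Taking $s=\pm1/\mu$, we get $\E\exp(|\log\mathcal{L}|/\mu)\le2e$. Let $p:=2J$, so that $p\mu=2^{-j}\le1$. By convexity of the exponential,
\[
|\mathcal{L}-1|\le e^{|\log\mathcal{L}|}-1\le p\mu\,e^{|\log\mathcal{L}|/(p\mu)}.
\]
Therefore,
\begin{align}\label{eq:LR}
\|\mathcal{L}-1\|_{L^p}\le p\mu\,(2e)^{1/p}\le3\cdot2^{-j}.
\end{align}

Next let $\phi:=\langle u,\Delta_j(y,w')\rangle$. Since $w'$ is independent of $(u,y)$, inequality~\eqref{eq:weak} gives $\|\phi\|_{L^1}\le6r_jU$ for $j<J$. The same bound holds for $j=J$ because $r_J=1$. Also, $\|\phi\|_{L^2}\le2U$. Interpolating between $L^1$ and $L^2$ and using $r_j\ge2^{-J}$,
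\begin{align}\label{eq:interp}
\|\phi\|_{L^{p/(p-1)}}\le\|\phi\|_{L^1}^{1-1/J}\|\phi\|_{L^2}^{1/J}\le6r_j^{1-1/J}U\le12r_jU.
\end{align}
Exchanging the roles of $w_i$ and $w'$ shows that $\E\langle u,\Delta_j(y,w_i)\rangle=\E\{\mathcal{L}\phi\}$. By H\"older's inequality, \eqref{eq:LR}, and~\eqref{eq:interp},
\[
\big|\E\langle u,\Delta_j(y,w_i)\rangle-\E\phi\big|\le36\cdot2^{-j}r_jU=36rU.
\]
Average over $i\in S_{l+j}$ and sum over $j$. By~\eqref{eq:bias}, the terms $\E\phi$ add up to $\E\langle u,\nabla B_l(y)+\bar g(ry)\rangle$, where $\bar g(h):=\E^{\mathbb{Q}_0}\tilde g(h,w)$. Finally, \eqref{eq:weak} gives $\|\bar g(ry)-g_\star\|\le2r\|y\|$. The total error is at most $(36(J+1)+2)rU\le\kappa U$.
\end{proof}

\begin{theorem}\label{thm:gradient}
There is an absolute constant $C_0\ge1$ with the following property. Let $\lambda:=\log(2d/\epsilon)$. If
\begin{align}\label{eq:condF}
K\ge\frac{C_0\lambda^3\sqrt d}{\epsilon^2},\qquad\varrho\le\frac{\epsilon^3}{C_0\lambda^6\sqrt d},
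\end{align}
then the approximation~\eqref{eq:output} satisfies $\|\eta-g_\star\|_{L^2}\le2\epsilon$. It uses $d^{3/2}\epsilon^{-4}$ evaluations of $g$, up to a factor polynomial in $\lambda$.
\end{theorem}
\begin{proof}
We have $\ell+1\le C\lambda$, $J\le C\lambda$, and $q\le41J/\epsilon$. Minimality of $J$ gives $\kappa\ge\epsilon/(40(\ell+1))\ge c\epsilon/\lambda$, and hence $r\ge c\epsilon/\lambda^2$. The largest sample index used is $q2^{\ell+J+1}\le C\lambda^3\sqrt d/\epsilon^2$. Each of the $(\ell+1)N$ steps evaluates $g$ at most twice per sample, which gives the stated count. Moreover, $\delta\le C\lambda^4\varrho/\epsilon^2$. For $C_0$ large enough, \eqref{eq:condF} therefore ensures that the list is long enough and that
\begin{align}\label{eq:small}
3\delta\epsilon\sqrt d\le\kappa^2.
\end{align}

For $0\le n\le N$, define the deterministic function $B_{l,n}(z):=\E\,B_l(z+\sqrt{2-n/N}\,\zeta)$, where $\zeta\sim\mathcal{N}(0,I/d)$. Differentiating the Gaussian density along a unit vector gives
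\begin{align}\label{eq:smooth}
|B_{l,n}|\le2^l\delta,\qquad\|\nabla B_{l,n}\|\le2^l\delta\sqrt d,\qquad\|\nabla^2B_{l,n}\|_{\mathrm{op}}\le2^{l+1}\delta d.
\end{align}
Let $b_{l,n}:=\nabla B_{l,n}(z_{l,n})$, which is a function of $\Tr_l$, and put
\[
\beta_l:=\Big(\frac1N\sum_{n<N}\E\|b_{l,n}\|^2\Big)^{1/2},\qquad A_l:=1+\max_{n<N}\|y_{l,n}\|_{L^2},\qquad\alpha_l:=\beta_l+\kappa(1+A_l).
\]
These quantities are finite because the feedback term in~\eqref{eq:loop} is bounded. We will show that $\alpha_\ell\le\epsilon$.

\emph{Step 1: partial averages.} By~\eqref{eq:probe}, $b_{l,n}$ is the conditional mean of $\nabla B_l(y_{l,n})$ given the list and all noise drawn before $\zeta_{l,n}$. The vectors $\nabla B_l(y_{l,n})-b_{l,n}$ are thus martingale differences. For every $n'\le N$,
\[
\Big\|\frac1N\sum_{n<n'}\nabla B_l(y_{l,n})\Big\|_{L^2}\le\beta_l+\frac{2(J+1)}{\sqrt N}\le\beta_l+\kappa.
\]
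Together with Lemma~\ref{lem:reuse}, this yields, for every square-integrable function $u$ of $\Tr_{l+1}$,
\begin{align}\label{eq:partial}
\Big|\E\Big\langle u,\frac1N\sum_{n<n'}\big(G_l(y_{l,n})-g_\star\big)\Big\rangle\Big|\le\alpha_l\|u\|_{L^2}.
\end{align}
For $n'=N$, the average in~\eqref{eq:partial} is $\eta_l-g_\star$.

\emph{Step 2: size of the probes.} Let $1\le l\le\ell$. Summing~\eqref{eq:loop} gives
\[
z_{l,n'}=\frac{\gamma_ln'}{N}(\eta_{l-1}-g_\star)-\frac{\gamma_l}N\sum_{n<n'}\big(G_l(y_{l,n})-g_\star\big)+\frac1{\sqrt N}\sum_{n<n'}\xi_{l,n}.
\]
Take the expected inner product with $z_{l,n'}$. This vector is a function of $\Tr_l$, so~\eqref{eq:partial} applies at both stages $l-1$ and $l$. The last term has $L^2$ norm at most $1$. Hence $\|z_{l,n'}\|_{L^2}\le\gamma_l(\alpha_{l-1}+\alpha_l)+1$. By~\eqref{eq:gain} and~\eqref{eq:probe},
\begin{align}\label{eq:radius}
A_l\le4+(\alpha_{l-1}+\alpha_l)/\epsilon.
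\end{align}

\emph{Step 3: energy estimate.} Again let $1\le l\le\ell$. The smoothing covariance in $B_{l,n}$ decreases from $n$ to $n+1$ by exactly the covariance injected in~\eqref{eq:loop}. Therefore,
\[
\E\,B_{l,n+1}(z_{l,n+1})=\E\,B_{l,n}\Big(z_{l,n}-\frac{\gamma_l}N\big(G_l(y_{l,n})-\eta_{l-1}\big)\Big).
\]
Expand the right-hand side to first order around $z_{l,n}$ and sum over $n$. By~\eqref{eq:smooth}, \eqref{eq:gain}, and~\eqref{eq:kappa}, the remainders total at most
\[
N\cdot2^l\delta d\,\Big(\frac{4(J+1)\gamma_l}{N}\Big)^2=2^l\delta\,\big(4(J+1)r\gamma_l\big)^2\le2^l\delta.
\]
The two boundary terms contribute at most $2\cdot2^l\delta$. Using~\eqref{eq:small}, we obtain
\begin{align}\label{eq:energy}
\frac1N\sum_{n<N}\E\langle b_{l,n},\,G_l(y_{l,n})-\eta_{l-1}\rangle\le\frac{3\cdot2^l\delta}{\gamma_l}=3\delta\epsilon\sqrt d\le\kappa^2.
\end{align}
Now write
\[
G_l(y_{l,n})-\eta_{l-1}=\nabla B_l(y_{l,n})+\big[G_l(y_{l,n})-g_\star-\nabla B_l(y_{l,n})\big]-[\eta_{l-1}-g_\star].
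\]
The first term contributes exactly $\beta_l^2$ to the left-hand side of~\eqref{eq:energy}. The second contributes at least $-\kappa A_l\beta_l$, by Lemma~\ref{lem:reuse}. The third contributes at least $-\alpha_{l-1}\beta_l$, by~\eqref{eq:partial} at stage $l-1$. Thus $\beta_l^2\le(\alpha_{l-1}+\kappa A_l)\beta_l+\kappa^2$, and
\begin{align}\label{eq:beta}
\beta_l\le\alpha_{l-1}+\kappa(1+A_l).
\end{align}

\emph{Step 4: induction.} Since $\gamma_0=0$, we have $A_0=1+\sqrt2$. By~\eqref{eq:smooth} and~\eqref{eq:small}, $\beta_0\le\delta\sqrt d\le\kappa$. Hence $\alpha_0\le5\kappa$. For $l\ge1$, inequalities~\eqref{eq:radius} and~\eqref{eq:beta} give
\[
\alpha_l\le\alpha_{l-1}+10\kappa+\frac{2\kappa}{\epsilon}(\alpha_{l-1}+\alpha_l).
\]
Suppose that $\alpha_{l-1}\le\epsilon$. Since $\kappa\le\epsilon/20$, this inequality first gives $\alpha_l\le2\epsilon$, and then $\alpha_l\le\alpha_{l-1}+16\kappa$. By induction and~\eqref{eq:kappa}, $\alpha_l\le16(l+1)\kappa\le\epsilon$ for all $l\le\ell$.

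Finally, $u:=\eta-g_\star$ is a function of $\Tr_{\ell+1}$. By~\eqref{eq:output}, \eqref{eq:partial}, and~\eqref{eq:gain},
\[
\|u\|_{L^2}^2=\E\langle u,\eta_\ell-g_\star\rangle+\frac{\E\langle u,\xi\rangle}{\gamma_{\ell+1}}\le(\alpha_\ell+\epsilon)\|u\|_{L^2}\le2\epsilon\|u\|_{L^2}.\qedhere
\]
\end{proof}

We next turn the two approximations into a policy that does not know the drift. Let
\[
\Lambda:=\log(2dmT/\sigma),\qquad\mathcal{E}:=\{1,\tfrac12,\tfrac14,\dots\}\cap[1/(mT),1],
\]
and let $M_1:=\lceil3\sigma^{-1}\log(2mT)\rceil$, $M_2:=\lceil8\log(mTM_1|\mathcal{E}|)\rceil$, and $M:=M_1M_2$. Choose any $x_1\in\X$.

After receiving batch $t$, order the $mt$ samples from newest to oldest. Deal them cyclically into $M$ lists of length $K:=\lfloor mt/M\rfloor$, discarding the remainder. Starting from $x_1$, take $M_1$ projected gradient steps
\begin{align}\label{eq:pgd}
x\leftarrow\operatorname{proj}_{\X}\big(x-\tfrac12\hat\eta(x)\big),
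\end{align}
and call the result $x_{t+1}$. Each step uses $M_2$ lists that the earlier steps have not used, and computes $\hat\eta(x)$ as follows.
\begin{itemize}
\item[(i)] For each $\epsilon\in\mathcal{E}\setminus\{1\}$, consider those of the two approximations whose requirement on $K$, in~\eqref{eq:condW} or~\eqref{eq:condF}, is met. Run the one that allows the larger $\varrho$ on each of the $M_2$ lists, with independent noise.
\item[(ii)] Let $\eta^\epsilon$ be an output that lies within $8\epsilon$ of more than half of these outputs. Set $\eta^\epsilon:=0$ if there is no such output, if nothing was run, or if $\epsilon=1$.
\item[(iii)] Return $\eta^{\hat\epsilon}$, where $\hat\epsilon$ is the least element of $\mathcal{E}$ such that $\|\eta^{\hat\epsilon}-\eta^\epsilon\|\le24\epsilon$ for all $\epsilon\in\mathcal{E}$ with $\epsilon\ge\hat\epsilon$.
\end{itemize}
The number of arithmetic operations, projections, and evaluations of $g$ is polynomial in $d$, $m$, $T$, and $1/\sigma$.

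Following~\cite{shames}, we distinguish estimation, in which $x_{t+1}$ is compared with $x_t^*$, from tracking, in which $x_t$ is. The estimation error adapts to the local rate of drift
\[
\rho_t:=\max_{1\le s<t}\frac1{t-s}\sum_{k=s}^{t-1}v_k,\qquad\rho_1:=0.
\]

\begin{lemma}\label{lem:step}
Under Assumption~\ref{assum:main}, for every $t\le T$,
\[
\E\{F_t(x_{t+1})-F_t(x_t^*)\}\le\frac{C\Lambda^6}{\sigma^2}\,\varphi_t,\qquad\varphi_t:=\min\bigg\{\sqrt{\frac{\rho_t}m}+\frac1{mt},\ \Big(\frac{d\rho_t^2}{m^2}\Big)^{1/3}+\frac{\sqrt d}{mt}\bigg\}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{assum:main} holds and the variation is at most $V$, where $V\ge1$. The policy above, which does not use $V$, satisfies
\[
\Reg_T\le\frac{C\Lambda^7}{\sigma^2}\,\mathcal{R}(T,V),
\]
with $\mathcal{R}$ defined in~\eqref{eq:rate}.
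\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

A single familiar loss shows that this cannot be improved. Let $\X$ be the closed unit ball, let $\D$ be the open ball of radius $3$, and consider regularized median regression,
\begin{align}\label{eq:lad}
f(x,w)=\tfrac14\Big(|\langle a,x\rangle-b|+\tfrac12\|x\|^2\Big),\qquad w=(a,b)\in\R^d\times\R,\quad\|a\|\le1.
\end{align}
For $x\in\D$, this loss is $1$-Lipschitz in $x$ and in $w$.

\begin{theorem}\label{thm:lower}
Let $d,m\ge1$ and $1\le V\le T$. For the loss~\eqref{eq:lad} and any policy, even one that knows $V$ and has unlimited computation, there are distributions satisfying Assumption~\ref{assum:main} with $\sigma=1/4$ such that $\mathfrak{W}(\mathbb{P}_{t+1},\mathbb{P}_t)\le V/T$ for all $t<T$ and
\[
\Reg_T\ge c\,\mathcal{R}(T,V).
\]
The same lower bound holds for $\sum_{t\le T}\E\|x_t-x_t^*\|^2$.
\end{theorem}
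\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Both hypotheses of Lemma~\ref{lem:weak} are needed to improve on the square-root rate, even in one dimension.

\begin{theorem}\label{thm:necessary}
Let $d=1$, $\sigma=1/8$, and $1\le V\le T$. Remove from Assumption~\ref{assum:main} either condition (b) or the convexity of $f(\cdot,w)$ in (a). In either case, there is a loss for which every policy has $\Reg_T\ge c\sqrt{TV/m}$ on some sequence that satisfies the remaining conditions and has variation at most $V$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:necessary}.
\end{proof}

We finish with the drift model of~\cite{shames} over an infinite horizon.

\begin{corollary}\label{cor:tracking}
Suppose that Assumption~\ref{assum:main} holds, that $f$ is $1$-Lipschitz in $w$, and that $\mathfrak{W}(\mathbb{P}_{t+1},\mathbb{P}_t)\le\rho$ for all $t\in\mathbb{N}$, where $\rho\in(0,1]$. Let $T_0:=\lceil2/\rho\rceil$. Apply the policy with horizon $T_0$ to the latest $T_0$ batches. Then, for every $t>T_0$,
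\[
\E\|x_t-x_t^*\|^2\le\frac{C}{\sigma^3}\log^6\Big(\frac{2dm}{\sigma\rho}\Big)\bigg(\rho+\min\bigg\{\sqrt{\frac\rho m},\ \Big(\frac{d\rho^2}{m^2}\Big)^{1/3}\bigg\}\bigg).
\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:step} at time $T_0$, where~\eqref{eq:wass} bounds the local drift by $\rho$. We have $1/(mT_0)\le\sqrt{\rho/m}$. If $d\le\sqrt{m/\rho}$, we also have $\sqrt d/(mT_0)\le\sqrt d\rho/m\le(d\rho^2/m^2)^{1/3}$. Otherwise $\sqrt{\rho/m}$ is the smaller entry of the minimum. Hence $\varphi_{T_0}$ is at most twice the displayed minimum. Passing from $F_{t-1}$ to $F_t$ adds at most $2\rho$ to the excess risk, and $\frac\sigma2\|x_t-x_t^*\|^2\le F_t(x_t)-F_t(x_t^*)$.
\end{proof}

Theorem~\ref{thm:lower} with $V=\rho T$ gives a matching lower bound, apart from the logarithm and the dependence on $\sigma$, for the average of this error over any horizon $T\ge T_0$.

\section{Illustrative Example}\label{sec:example}
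Consider the loss~\eqref{eq:lad} with integrable $b$. If the conditional density of $b$ given $a$ is at most $1$, then
\[
\nabla F_t(x)=\tfrac14\Big(\E\big\{a\,\big(2\,\mathbb{P}_t(b\le\langle a,x\rangle\mid a)-1\big)\big\}+x\Big)
\]
is $\frac34$-Lipschitz. Assumption~\ref{assum:main} therefore holds with $\sigma=1/4$, although the gradient of the loss is discontinuous in $w$. Taking $d=1$ and $a=1$ gives a regularized newsvendor problem with demand $b$.

In this scalar problem, consider at $x=0$ any approximation $\sum_{i\le K}\pi_ig(0,w_i)$ with deterministic nonnegative weights that sum to one. This covers the window average of~\cite{shames}, exponential forgetting, and triangular weights. We show that its worst-case mean squared error is at least $\sqrt\varrho/64$ for $\varrho\in(0,1]$, even if the weights are tuned to $\varrho$.

Let $b$ be uniform on $[-1,1]$ under $\mathbb{Q}_0$. Then $g(0,w)=-\frac14\operatorname{sign}(b)$ almost surely, and $g_\star=0$. Suppose first that the ages $i\le\varrho^{-1/2}$ carry at least half of the weight. Take $\mathbb{Q}_i=\mathbb{Q}_0$ for all $i$. By the Cauchy--Schwarz inequality, the variance is $\frac1{16}\sum_i\pi_i^2\ge\sqrt\varrho/64$.

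Otherwise, let $u_i:=\min\{1,\sqrt{i\varrho}\}$, and obtain $\mathbb{Q}_i$ from $\mathbb{Q}_0$ by reflecting the mass on $[0,u_i]$ onto $[-u_i,0]$. The densities remain at most $1$, and
\[
\mathfrak{W}(\mathbb{Q}_i,\mathbb{Q}_{i-1})\le(u_i^2-u_{i-1}^2)/2\le\varrho/2,\qquad\E^{\mathbb{Q}_i}g(0,w)=u_i/4.
\]
At least half of the weight has $u_i\ge\varrho^{1/4}$, so the squared bias is at least $\sqrt\varrho/64$.

On both families, and for a sufficiently long list, Theorem~\ref{thm:gradient} gives a mean squared error of order $\varrho^{2/3}\log^4(2/\varrho)$.

\section{Conclusions and Future Work}
We determined, up to logarithmic factors, the minimax dynamic regret for smooth, strongly convex risks of convex Lipschitz losses when samples can be stored. The rate is the same under a variation budget and under Wasserstein drift. It improves on the rate for gradient feedback below an explicit dimension, and a polynomial-time policy attains it without knowing the drift. We have not optimized the logarithms or the dependence on $\sigma$, and the policy recomputes its decision from the stored data at every step. Future work could seek a recursive implementation, treat distributions that react to past decisions, and determine whether the factor $d^{1/3}$ persists when every individual loss is smooth.

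\begin{thebibliography}{99}

\bibitem{shames} I.~Shames and F.~Farokhi, ``Online stochastic convex optimization: Wasserstein distance variation,'' arXiv preprint, June 2020.

\bibitem{besbes} O.~Besbes, Y.~Gur, and A.~Zeevi, ``Non-stationary stochastic optimization,'' \emph{Operations Research}, vol.~63, no.~5, 2015.

\bibitem{chen2019} X.~Chen, Y.~Wang, and Y.-X. Wang, ``Non-stationary stochastic optimization under $L_{p,q}$-variation measures,'' \emph{Operations Research}, vol.~67, no.~6, 2019.

\bibitem{jadbabaie} A.~Jadbabaie, A.~Rakhlin, S.~Shahrampour, and K.~Sridharan, ``Online optimization: Competing with dynamic comparators,'' in \emph{AISTATS}, 2015.

\bibitem{cutler} J.~Cutler, D.~Drusvyatskiy, and Z.~Harchaoui, ``Stochastic optimization under distributional drift,'' \emph{Journal of Machine Learning Research}, vol.~24, 2023.

\bibitem{huang} C.~Huang and K.~Wang, ``A stability principle for learning under non-stationarity,'' arXiv:2310.18304.

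\bibitem{baby} D.~Baby and Y.-X. Wang, ``Optimal dynamic regret in proper online learning with strongly convex losses and beyond,'' in \emph{AISTATS}, 2022.

\bibitem{wang2026} Y.~Wang, W.~Yang, S.~Yang, W.~Jiang, Y.~Wan, and L.~Zhang, ``From switching to dynamic regret: A simple reduction via unbiased random sequences,'' arXiv:2609.20968.

\bibitem{chen2025} X.~Chen, J.~Lyu, S.~Yuan, and Y.~Zhou, ``Learning when to restart: Nonstationary newsvendor from uncensored to censored demand,'' arXiv:2509.18709.

\bibitem{li2026} Y.~Li, W.~Wu, H.~Zhang, Q.~Wang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin, ``Dimension-optimal dynamic regret in exp-concave online learning,'' arXiv:2610.20187.

\bibitem{keehan} D.~S.~T. Keehan, E.~J. Anderson, and W.~Wiesemann, ``Don't look back in anger: Wasserstein distributionally robust optimization with nonstationary data,'' arXiv:2510.18566.

\bibitem{brock} T.~Brock and T.~Nagler, ``Fast rates for nonstationary weighted risk minimization,'' arXiv:2602.05742.

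\bibitem{jiang} J.~Jiang, X.~Li, and J.~Zhang, ``Online stochastic optimization with Wasserstein based non-stationarity,'' arXiv:2012.06961.

\bibitem{giles} M.~B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Operations Research}, vol.~56, no.~3, 2008.

\bibitem{asi} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford, ``Stochastic bias-reduced gradient methods,'' in \emph{NeurIPS}, 2021.

\bibitem{johnson} R.~Johnson and T.~Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{NeurIPS}, 2013.

\bibitem{duchi} J.~C. Duchi, P.~L. Bartlett, and M.~J. Wainwright, ``Randomized smoothing for stochastic optimization,'' \emph{SIAM Journal on Optimization}, vol.~22, no.~2, 2012.

\bibitem{jin} C.~Jin, L.~T. Liu, R.~Ge, and M.~I. Jordan, ``On the local minima of the empirical risk,'' in \emph{NeurIPS}, 2018.

\bibitem{willems} J.~C. Willems, ``Dissipative dynamical systems part I: General theory,'' \emph{Archive for Rational Mechanics and Analysis}, vol.~45, 1972.

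\bibitem{lehec} J.~Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, vol.~49, no.~3, 2013.

\bibitem{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth, ``Preserving statistical validity in adaptive data analysis,'' in \emph{STOC}, 2015.

\bibitem{bassily} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman, ``Algorithmic stability for adaptive data analysis,'' in \emph{STOC}, 2016.

\bibitem{nemirovski} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{lepskii} O.~V. Lepskii, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory of Probability and Its Applications}, vol.~35, no.~3, 1991.

\bibitem{tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

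\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:weak}}\label{app:weak}
Since $\D$ is open, $\|g\|\le1$. Taking expectations in the subgradient inequality shows that $\E\,g(y,w)$ is a subgradient of $F$ at $y\in\D$, so it equals $\nabla F(y)$. For $y,z\in\D$, let
\[
R(z;y):=f(z,w)-f(y,w)-\langle g(y,w),z-y\rangle.
\]
Convexity of the loss gives $R(z;y)\ge0$, and smoothness of $F$ gives $\E\,R(z;y)\le\frac12\|z-y\|^2$.

The claimed inequality is trivial if $h=0$ or $u=0$. Otherwise, by rescaling $u$ and changing its sign, we may assume that $\|u\|=\|h\|$ and $\langle u,h\rangle\ge0$. Then $x+u\in\D$ and
\[
\langle u,\,g(x,w)-g(x+h,w)\rangle=R(x+u;x+h)-R(x;x+h)-R(x+u;x).
\]
The expected absolute value is at most $\frac12(\|u-h\|^2+\|h\|^2+\|u\|^2)\le2\|h\|\|u\|$.

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}
Let $i\le\lceil\epsilon^{-2}\rceil\le2\epsilon^{-2}$ and $D:=H_i-H_0$. By~\eqref{eq:list} and~\eqref{eq:condW}, $|D|\le\epsilon^2/4$. For a unit vector $u$, the first-order Taylor remainders of $H_i$ and $H_0$ from $x$ to $x+\epsilon u$ both lie in $[0,\epsilon^2/2]$. Hence
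\[
\epsilon\,|\langle\nabla D(x),u\rangle|\le|D(x+\epsilon u)-D(x)|+\epsilon^2/2\le\epsilon^2.
\]
The bias of $\eta$ therefore has norm at most $\epsilon$. Independence and $\|g\|\le1$ give $\E\|\eta-\E\eta\|^2\le\epsilon^2$.

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
The $i$-th entry of any list is among the $iM$ newest samples, so its batch is at most $iM/m$ steps older than batch $t$. Every list thus has drift $\varrho:=M\rho_t/m$, with $H_0=F_t$.

Call $\epsilon\in\mathcal{E}$ \emph{valid} if $\epsilon=1$, if~\eqref{eq:condW} holds, or if~\eqref{eq:condF} holds. Validity is deterministic, and every element of $\mathcal{E}$ above a valid one is valid. Let $\epsilon_*$ be the least valid element. If $K\ge1$, then $mt/(2M)\le K\le mT$. Since $\lambda\le\Lambda$ on $\mathcal{E}$, solving the two conditions for $\epsilon$ and rounding up to the grid gives
\[
\epsilon_*^2\le C\min\bigg\{\sqrt\varrho+\frac1K,\ \Lambda^4(d\varrho^2)^{1/3}+\frac{\Lambda^3\sqrt d}K\bigg\}\le C\Lambda^4M\varphi_t.
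\]
If $K=0$, then $M\varphi_t\ge M/(mt)>1$, and the final bound still holds. As $M\le C\Lambda^2/\sigma$,
\begin{align}\label{eq:epsstar}
\epsilon_*^2\le C\Lambda^6\varphi_t/\sigma.
\end{align}

Consider one step of~\eqref{eq:pgd}, and condition on its starting point $x$, which is independent of the lists used in that step. Let $\epsilon<1$ be valid. The approximation chosen in (i) then satisfies both of its conditions. By Lemma~\ref{lem:window} or Theorem~\ref{thm:gradient} and Markov's inequality, each of the $M_2$ independent outputs is within $4\epsilon$ of $\nabla F_t(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-M_2/8}$. In that case the output sought in (ii) exists. Since two majorities intersect,
\begin{align}\label{eq:good}
\|\eta^\epsilon-\nabla F_t(x)\|\le12\epsilon.
\end{align}
This also holds for $\epsilon=1$. By a union bound, with probability at least $1-1/(mT)$, inequality~\eqref{eq:good} holds for all valid $\epsilon$ in all $M_1$ steps. On that event, $\epsilon_*$ passes the test in (iii). Hence $\hat\epsilon\le\epsilon_*$, and $\|\hat\eta(x)-\nabla F_t(x)\|\le\bar\epsilon:=36\epsilon_*$.

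The next iterate $x^+$ minimizes $\langle\hat\eta(x),z-x\rangle+\|z-x\|^2$ over $z\in\X$. Smoothness and two applications of Young's inequality give, for every $z\in\X$,
\begin{align*}
F_t(x^+)&\le F_t(x)+\langle\hat\eta(x),x^+-x\rangle+\|x^+-x\|^2+\bar\epsilon^2/2\\
&\le F_t(x)+\langle\nabla F_t(x),z-x\rangle+\tfrac32\|z-x\|^2+\bar\epsilon^2.
\end{align*}
Choose $z=x+\frac\sigma3(x_t^*-x)$. Strong convexity yields
\[
F_t(x^+)-F_t(x_t^*)\le(1-\sigma/3)\big(F_t(x)-F_t(x_t^*)\big)+\bar\epsilon^2.
\]
Strong convexity and $\|\nabla F_t\|\le1$ also bound the excess risk of every point of $\X$ by $1/(2\sigma)$. We use this for the starting point and on the exceptional event to get
\[
\E\{F_t(x_{t+1})-F_t(x_t^*)\}\le\frac{3\bar\epsilon^2}\sigma+\frac1{\sigma mT}.
\]
The lemma follows from~\eqref{eq:epsstar} and $\varphi_t\ge1/(mT)$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We use the covering argument behind the Hardy--Littlewood maximal inequality. Fix $\tau>0$. Take the largest $t\le T$ with $\rho_t>\tau$, and choose $s<t$ with $\sum_{k=s}^{t-1}v_k>\tau(t-s)$. Repeat among the indices that are at most $s$. The resulting intervals $(s,t]$ are disjoint and cover $\{t:\rho_t>\tau\}$. This set therefore has at most $V/\tau$ elements. Consequently, the $k$-th largest of the $\rho_t$ is at most $V/k$, and
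\[
\sum_{t\le T}\rho_t^{1/2}\le2\sqrt{TV},\qquad\sum_{t\le T}\rho_t^{2/3}\le3T^{1/3}V^{2/3}.
\]
Writing $R_1:=\sqrt{TV/m}$ and $R_2:=(dTV^2/m^2)^{1/3}$, we get
\[
\sum_{t\le T}\varphi_t\le C\Lambda\min\{R_1+1/m,\ R_2+\sqrt d/m\}.
\]
Since $V\ge1$, we have $1/m\le R_1$. If $R_2\le R_1$, then $d^2\le mT/V$. This implies $\sqrt d\le mTV^2$, which is equivalent to $\sqrt d/m\le R_2$. In all cases, $\sum_t\varphi_t\le C\Lambda\min\{R_1,R_2\}$.

Finally,
\[
F_{t+1}(x_{t+1})-F_{t+1}(x_{t+1}^*)\le F_t(x_{t+1})-F_t(x_t^*)+2v_t,
\]
and the first decision costs at most $1/(2\sigma)\le V/\sigma$. Summing and applying Lemma~\ref{lem:step} proves the theorem.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We begin with a version of Assouad's argument for parameters that change gradually.

\begin{lemma}\label{lem:assouad}
Let $k\le d$ and $q\le T$ be positive integers, and let $\tau>0$. Suppose that distributions $\mathbb{Q}_\theta$, $\theta\in[-\tau,\tau]^k$, with risks $F_\theta$ satisfy:
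\begin{itemize}
\item[(a)] $F_\theta(x)-\min_\X F_\theta\ge\frac1{36}\sum_{i\le k}\theta_i^2\,\mathbf{1}_{\theta_ix_i\le0}$ for all $x\in\X$;
\item[(b)] $\mathrm{KL}(\mathbb{Q}_\theta\|\mathbb{Q}_{\theta'})\le\psi$ whenever $\theta'$ is obtained by changing the sign of one coordinate of $\theta$, where $m(q-1)\psi\le1/2$.
\end{itemize}
Then, for every policy, there is a sequence $\mathbb{P}_t=\mathbb{Q}_{\theta_t}$ with $\|\theta_{t+1}-\theta_t\|_\infty\le\tau/q$ and $\Reg_T\ge k\tau^2T/1728$.
\end{lemma}
\begin{proof}
Split time into blocks of length $2q$, and draw an independent uniform $\chi\in\{-1,1\}^k$ for each block. At position $n\in\{1,\dots,2q\}$ of a block, set $\theta_t:=\tau\chi\min\{n,2q-n\}/q$. The parameter returns to zero at the end of each block, so the bound on the increments holds throughout.

Fix a position $n\le q$ and a coordinate $i$, and condition on all signs except the current $\chi_i$. At most $m(q-1)$ of the samples available for choosing $x_t$ depend on $\chi_i$. The two possible laws of the data thus have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\chi_ix_{t,i}\le0$ with probability at least $1/4$.

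By (a), the first half of each block contributes at least $\frac1{144}k\tau^2\sum_{n\le q}(n/q)^2\ge k\tau^2q/432$ to the average regret. There are $\lfloor(T+q)/(2q)\rfloor\ge T/(4q)$ complete first halves. Some choice of the signs has regret at least equal to the average.
\end{proof}

Let $k\le d$ and $0<\tau\le s\le1/k$. Define $\mathbb{Q}_\theta$ as follows. For each $i\le k$, with probability $s$, let $a$ be the $i$-th coordinate vector and $b=\theta_i+sZ$, where $Z\sim\mathcal{N}(0,1)$. With the remaining probability, let $(a,b)=(0,0)$. Then
\[
F_\theta(x)=\tfrac14\Big(\sum_{i\le k}s\,\E|x_i-\theta_i-sZ|+\tfrac12\|x\|^2\Big).
\]
This function is separable. With $\Phi$ denoting the standard normal distribution function, its $i$-th partial derivative for $i\le k$ is
\[
\tfrac14\Big(s\big(2\Phi((x_i-\theta_i)/s)-1\big)+x_i\Big).
\]
Thus $\frac14I\preceq\nabla^2F_\theta\preceq\frac12I$, and Assumption~\ref{assum:main} holds with $\sigma=1/4$. The unconstrained minimizer has $i$-th coordinate between $0$ and $\theta_i$ for $i\le k$, and its other coordinates vanish. It therefore lies in $\X$.

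By concavity, $2\Phi(u)-1\ge2u/3$ on $[0,1]$. The $i$-th partial derivative at $x_i=0$ thus has magnitude at least $|\theta_i|/6$ and sign opposite to $\theta_i$. Since the curvature is at most $1/2$, any $x_i$ with $\theta_ix_i\le0$ contributes at least $\theta_i^2/36$ to the excess risk. This is condition (a) of Lemma~\ref{lem:assouad}. The formula for the divergence between Gaussians, and the coupling that shares $a$ and $Z$, show that we can take
\[
\psi=2\tau^2/s,\qquad\text{and that}\qquad\mathfrak{W}(\mathbb{Q}_\theta,\mathbb{Q}_{\theta'})\le ks\|\theta-\theta'\|_\infty.
\]

Let $\rho:=V/T\in[1/T,1]$. First take $k=q=1$ and $s=\tau=\sqrt\rho$. The Wasserstein drift is at most $s\tau=\rho$, and Lemma~\ref{lem:assouad} gives $\Reg_T\ge cV$.

Next take
\[
k:=\min\{d,\lfloor\sqrt{m/\rho}\rfloor\},\qquad E:=(k\rho^2/m^2)^{1/3}.
\]
Then $TE$ is at least half of the minimum in~\eqref{eq:rate}. If $E\le\rho$, the first construction already gives $\Reg_T\ge c\,\mathcal{R}(T,V)$. Otherwise, set
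\[
s:=1/k,\qquad\tau:=\tfrac12\sqrt{E/k},\qquad q:=\lceil1/(mE)\rceil.
\]
We have $q\le\lceil1/\rho\rceil\le T$ and $k\tau=\frac12(k^2\rho/m)^{1/3}\le\frac12$, so $\tau\le s$. Also $\psi=E/2$, so $m(q-1)\psi\le1/2$. The Wasserstein drift is at most $\tau/q\le\frac12mE^{3/2}/\sqrt k=\rho/2$. Lemma~\ref{lem:assouad} gives $\Reg_T\ge cTE$, and $3TE\ge\mathcal{R}(T,V)$.

In both constructions the minimizers are unconstrained, so $F_t(x_t)-F_t(x_t^*)\le\frac14\|x_t-x_t^*\|^2$. This proves the last claim of the theorem.

\section{Proof of Theorem~\ref{thm:necessary}}\label{app:necessary}
Let $\X=[-1,1]$, $\D=(-3,3)$, and $\rho:=V/T$. Set
\[
k:=1,\qquad\tau:=\tfrac14(\rho/m)^{1/4},\qquad q:=\lceil(m\rho)^{-1/2}\rceil\le T.
\]
Under $\mathbb{Q}_\theta$, let $w\in\{-1,1\}$ have mean $\theta$. Bounding the Kullback--Leibler divergence by the chi-squared divergence gives $\mathrm{KL}(\mathbb{Q}_\theta\|\mathbb{Q}_{-\theta})\le4\tau^2/(1-\tau^2)\le8\tau^2$. Condition (b) of Lemma~\ref{lem:assouad} therefore holds with $\psi=8\tau^2$.

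If smoothness of the risk is not required, take
\[
f(x,w)=\tfrac14\big(|x-\tau w|+x^2/2\big).
\]
The risk is $\frac14$-strongly convex and equals $\frac14(\tau-\theta x+x^2/2)$ on $[-\tau,\tau]$. Its minimizer is $\theta$, and the excess risk is at least $\theta^2/8$ when $\theta x\le0$.

If convexity of the loss is not required, take
\[
f(x,w)=\tfrac14\big(x^2/2-2\tau w\sin(x/(2\tau))\big).
\]
Then $F_\theta''\in[\frac18,\frac38]$ and $F_\theta'(0)=-\theta/4$. The minimizer has magnitude at most $|\theta|$, and the excess risk is at least $\theta^2/12$ when $\theta x\le0$.

Both losses are $1$-Lipschitz on $\D$ and satisfy $|F_\theta-F_{\theta'}|\le\tau|\theta-\theta'|$. The sequence from Lemma~\ref{lem:assouad} thus has $v_t\le\tau^2/q\le\rho$, and its regret is at least $\tau^2T/1728=c\sqrt{TV/m}$.

\end{document}
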